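# Bayesian Q-learning with Mixture Updating Need Not Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Q-learning keeps a normal-gamma posterior on the return of each state-action pair and uses it to explore. Dearden, Friedman and Russell (1998) gave two rules for updating these posteriors. They proved convergence for moment updating and conjectured it for mixture updating, the more cautious rule. We show that the conjecture is false. On a three-state problem made of two coin tosses, the posterior means converge to the optimal values with probability zero. This holds for every discount factor in $(0,1)$, every prior and every exploration rule that keeps trying all actions. On a second problem, the posterior variance vanishes while the mean misses almost all of the value of the best action, so Thompson Sampling settles on the wrong action. For general problems, we give an explicit index whose sign separates local consistency of the posteriors from almost sure inconsistency. Finally, we show that two small safeguards restore convergence on every finite discounted problem.

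## 1 INTRODUCTION

An agent that learns from rewards has to decide which uncertain actions deserve another try. Q-learning (Watkins and Dayan, 1992) stores only point estimates, which give little guidance on this decision. Bayesian Q-learning (Dearden et al., 1998) replaces each estimate with a posterior. The agent can then explore by value of information or by Thompson Sampling (Thompson, 1933), known in this context as Q-value sampling.

The difficulty is that the return is never observed. The agent sees one reward and has only a belief about the rest. Dearden et al. proposed two responses. *Moment updating* treats the first two moments of this belief as data, and tends to become confident too early. *Mixture updating* averages the posterior over the possible returns and projects the result back onto the normal-gamma family. They proved that moment updating converges when every action is tried infinitely often in every state, and conjectured that the means also converge to the true values under mixture updating. We know of no earlier proof or counterexample.

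In this work, we refute the conjecture (Theorem 1) and show that the error can make the agent certain of the wrong action (Theorem 2). The cause is that the possible successors of an action can have returns with different variances. The projection can then discard information about the variance faster than the data supply it. The predictive distribution keeps heavy tails, and outcomes with uncertain continuations are permanently underweighted. Theorem 3 locates the threshold for this loss of information in general problems, and Theorem 4 gives a convergent version of the rule.

## 2 RELATED WORK

Several later methods propagate uncertainty through Bellman backups. They include the uncertainty Bellman equation (O'Donoghue et al., 2018), assumed density filtering Q-learning (Jeong et al., 2019) and Wasserstein Q-learning (Metelli et al., 2019). Agrawal et al. (2025) prove regret bounds for Q-learning with Gaussian posteriors whose variances are prescribed functions of the visit counts. None of these methods uses the normal-gamma mixture update. Janz et al. (2019) show that sampling from factorised posteriors can explore exponentially slowly. The failure we study is one of estimation, and it persists under unlimited exploration.

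Mixture updating is Jeffrey's rule (Jeffrey, 1965) followed by the projection used in assumed density filtering (Opper, 1998). Apart from Dearden et al. (1998), the nearest analysis is that of Chen and Ryzhov (2020). They establish consistency of several approximate Bayesian recursions by treating them as stochastic approximation. Our positive results take the same view and use the noise decomposition familiar from Tsitsiklis (1994). Our negative results use perturbed Lyapunov functions (Kushner and Yin, 2003). The weights that cause the bias are those of robust estimation with Student distributions (Lange et al., 1989).

## 3 PROBLEM FORMULATION

### 3.1 Markov Decision Process (MDP)

We consider finite MDPs with bounded random rewards and discount factor $\gamma\in(0,1)$. Terminal states are allowed and have return exactly $0$. The optimal values are $Q^*$ and $V^*$. For an outcome $(r,s')$ of the pair $(s,a)$, let
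$$D=r+\gamma V^*(s')-Q^*(s,a),\qquad\text{so that}\quad \mathbb E D=0 .$$

When each state has a unique optimal action $\pi^*(s)$, let $\sigma^2(s,a)$ be the variance of the return obtained by playing $a$ and then following $\pi^*$. Put $U=\gamma^2\sigma^2(s',\pi^*(s'))$, with $U=0$ if $s'$ is terminal. Then $\sigma^2(s,a)=\mathbb E[D^2+U]$ (Sobel, 1982).

### 3.2 Schedules and the conjecture

A *schedule* selects the next pair to update as a function of the past, possibly at random. The outcome is then drawn afresh from the MDP. Following a trajectory under any exploration rule is a schedule. A schedule is *exhaustive* if it almost surely updates every pair infinitely often.

The conjecture states that, under an exhaustive schedule, the posterior means of mixture updating converge to $Q^*$ almost surely.

## 4 MIXTURE UPDATING

### 4.1 The posterior and the target

The return of a pair is modelled as Normal with unknown mean $\theta$ and precision $\tau$. The posterior has four parameters $(\mu,\lambda,x,v)$:
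$$\tau\sim\mathrm{Gamma}(\text{shape }x/2,\ \text{rate }xv/2),\qquad \theta\mid\tau\sim\mathcal N\big(\mu,1/(\lambda\tau)\big).$$
In the notation of Dearden et al., $x=2\alpha$ and $v=\beta/\alpha$. Their algorithm enforces $x\ge x_{\min}=2+2\epsilon$, and we fix any $\epsilon\in(0,1]$. A prior is any choice of parameters with $\lambda,v>0$ and $x\ge x_{\min}$.

Let $T_x$ be a Student variable with $x$ degrees of freedom. The marginal law of $\theta$ is that of $\mu+\sqrt{v/\lambda}\,T_x$. Q-value sampling draws one such value for each action and plays the largest. The predictive law of the return is that of $\mu+\sqrt{\bar v}\,T_x$, where $\bar v=v(1+1/\lambda)$.

After an outcome $(r,s')$, let primes denote the parameters of an action with the largest mean at $s'$. The *target* is
$$Y=m+\sqrt u\,T_{x'},\qquad m=r+\gamma\mu',\qquad u=\gamma^2\bar v' .$$
If $s'$ is terminal, then $m=r$ and $u=0$, and we set $x'=\infty$.

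### 4.2 The Algorithm

We write $\langle\cdot\rangle$ for integration over $Y$, keeping $\mathbb E$ for the randomness of the run. Define
$$Z=Y-\mu,\qquad w=\frac1{1+Z^2/(x\bar v)},\qquad \langle\cdot\rangle_w=\frac{\langle w\,\cdot\rangle}{\langle w\rangle}.$$
If $Y$ were observed, Bayes' rule would give the parameters
$$\Big(\mu+\frac Z{\lambda+1},\ \lambda+1,\ x+1,\ \frac{xv}{(x+1)w}\Big).$$

Mixture updating averages this posterior over $Y$. It then minimises $\mathrm{KL}(\text{mixture}\,\|\,\cdot)$ over normal-gamma laws that respect the floor on $x$. The minimiser matches the expectations of $\tau$, $\tau\theta$ and $\tau\theta^2$, and also that of $\log\tau$ unless the floor is active.

Given $Y$, the means of $\tau$ and $\log\tau$ are $(x+1)w/(xv)$ and $\psi(\frac{x+1}2)+\log\frac{2w}{xv}$, where $\psi$ is the digamma function. With $g(x)=\log(x/2)-\psi(x/2)$, the update is therefore
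$$\mu^+=\mu+\frac{\langle Z\rangle_w}{\lambda+1},\qquad v^+=\frac{xv}{(x+1)\langle w\rangle},\tag{1}$$
$$\frac1{\lambda^+}=\frac1{\lambda+1}+\frac W{(\lambda+1)^2},\qquad W=\frac{\langle Z^2\rangle_w-\langle Z\rangle_w^2}{v^+},\tag{2}$$
$$x^+=\max\big\{x_{\min},\,g^{-1}\big(g(x+1)+G\big)\big\},\qquad G=\log\langle w\rangle-\langle\log w\rangle .\tag{3}$$
When $u=0$, this is the ordinary conjugate update.

> **Algorithm 1: Mixture updating (Dearden et al., 1998)**
> 1. Give every pair its prior.
> 2. Let the schedule select $(s,a)$, and observe $(r,s')$.
> 3. Form the target $Y$ from the greedy action at $s'$.
> 4. Update the parameters of $(s,a)$ by (1)–(3), and return to Line 2.

### 4.3 Failure of convergence

Our first problem, $\mathcal M_\kappa$, has three states.

- State $s_0$ has one action. It pays $0$ and moves to $s_1$ or $s_2$ with equal probability.
- State $s_1$ has one action. It pays $1-\kappa$ or $1+\kappa$ with equal probability and moves to $s_2$.
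- In the *episodic* version, $s_2$ is terminal. In the *continuing* version it has two actions: *stay* pays $0$ and remains at $s_2$, while *restart* pays $-1$ and moves to $s_0$.

In both versions, the optimal values of the three states are $\gamma/2$, $1$ and $0$. For $\kappa=1$, the agent is simply paid when two fair coins both show heads.

**Theorem 1.** *Let $\kappa>1/\sqrt2$. In either version of $\mathcal M_\kappa$, for every $\gamma\in(0,1)$, every prior and every exhaustive schedule,*
$$\mathbb P\big[\mu(s,a)\to Q^*(s,a)\text{ for all }(s,a)\big]=0 .$$

Theorem 1 refutes the conjecture. The continuing version can be explored along a single trajectory, so the failure does not depend on how terminal states are treated.

The second problem, $\mathcal M'_p$, shows that the error can be large. Its initial state has two actions.

- *Safe* pays $p/2$ and terminates.
- With probability $1-p$, *risky* pays a uniform sign $\pm1$ and terminates. With probability $p$, it pays $1$ and moves to a state $s_1$. The single action at $s_1$ pays $\pm1/(\gamma p)$ with equal probability and terminates.

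Risky is optimal and has value $p$.

**Theorem 2.** *There are absolute constants $C,p_0>0$ such that the following holds on $\mathcal M'_p$ for $0<p\le p_0$. For every $\gamma\in(0,1)$, every prior and every exhaustive schedule, almost surely*
$$\limsup|\mu(\text{risky})|\le Cp^{7/6}\le p/4,$$
*and the posterior variances of both action values tend to $0$. Q-value sampling is exhaustive on this problem, and its probability of playing the optimal action tends to $0$ almost surely.*

Thus the fraction of the optimal value that the estimate recovers can be arbitrarily small. Rescaling the rewards only amounts to changing the prior, so both examples can be given rewards in $[-1,1]$.

### 4.4 The consistency index

Call a run *consistent* if every pair satisfies $\mu\to Q^*$, $v\to\sigma^2$, $\lambda\to\infty$ and $x\to\infty$. When $\sigma^2>0$, this says that the posterior concentrates at the true mean and precision of the return. Define the *index* of a pair by
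$$I=\sigma^4-\mathbb E[U^2+2UD^2]=(\mathbb ED^2)^2-\operatorname{Var}(U)-2\operatorname{Cov}(U,D^2).$$

**Theorem 3.** *Suppose that optimal actions are unique, that $\sigma^2>0$ for every pair, and that the schedule is exhaustive.*

*(a) Almost surely on consistent runs, the parameters of a pair after $n$ of its updates satisfy*
$$x_n/n\to I/\sigma^4,\qquad \lambda_n/n\to\mathbb ED^2/\sigma^2 .$$
*In particular, if some pair has $I<0$, consistency has probability zero from every prior.*

*(b) Suppose that every pair has $I>0$. For each $\delta>0$ there are $\eta,L>0$ such that consistency has probability at least $1-\delta$ whenever every prior satisfies*
$$|\mu-Q^*|\le\eta,\qquad |v-\sigma^2|\le\eta,\qquad x,\lambda\ge L .$$

In episodic $\mathcal M_\kappa$, we have $I(s_1)=\kappa^4$ and
$$I(s_0)=\gamma^4(1-4\kappa^4)/16 .$$
The constant $1/\sqrt2$ in Theorem 1 is therefore sharp. For $0<\kappa<1/\sqrt2$, the means converge with probability arbitrarily close to one from suitable priors.

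### 4.5 A convergent version

The limit of $\lambda_n/n$ in Theorem 3 shows what mixture updating offers. Its step size stays larger when more of the variance of the return lies beyond the next transition. We can keep the adaptive formula (2) and still guarantee convergence. At the $n$-th update of a pair, *safeguarded mixture updating* computes (1) and (2), raises $\lambda^+$ to $n^{2/3}$ if it is smaller, and replaces (3) with $x^+=x+1$.

**Theorem 4.** *On every finite discounted MDP with bounded rewards, for every prior and every exhaustive schedule, safeguarded mixture updating satisfies $\mu\to Q^*$ almost surely. The posterior variance of every action value tends to $0$.*

The proofs are in Appendix B.

## 5 CONCLUSIONS, LIMITATIONS AND FUTURE WORK

We showed that the convergence conjecture for mixture updating is false, even on very small problems and whatever the prior. We identified the index that governs whether its posteriors can concentrate, and gave a modification that always converges.

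The positive half of Theorem 3 is local, and the boundary case $I=0$ is not covered. A negative index rules out consistency of the whole posterior, but we proved failure of the means only for the two families above. It remains to describe all problems on which the means converge from every prior, and to determine whether the floor on $\lambda$ in Theorem 4 is needed.

## A Table of Notations

| Symbol | Meaning |
|---|---|
| $d=m-\mu$ | Mean of $Z$ |
| $S=\langle Z^2\rangle$ | Second moment of $Z$ |
| $\operatorname{Var}Z$ | Variance over the target, equal to $ux'/(x'-2)$ |
| $q=1-\langle w\rangle$ | Average loss of weight |
| $\ell=\lambda+1$ | Inverse step size |
| $B=xv$ | Twice the rate of the Gamma posterior |
| $f=xv^2$ | Twice the inverse posterior variance of $\tau$ |
| $\Delta y=y^+-y$ | Change of $y$ in one update |
| $\Pr_Y$ | Probability over the target |

## B Proofs

We begin with estimates for a single update. We use the standard facts that $g$ decreases from $\infty$ to $0$, that $1/x<g(x)<1/x+1/(3x^2)$, and that $x^2g'(x)\to-1$ as $x\to\infty$. Unnumbered constants $c,C>0$ may change between occurrences.

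**Lemma 5.** *Every update of Algorithm 1 satisfies the following.*

*(a) $\langle Z\rangle_w=\rho d$ for some $\rho\in[0,1]$, with $\rho<1$ if $u>0$ and $d\ne0$. Also*
$$|\langle Z\rangle_w-d|\le\sqrt{q\operatorname{Var}Z}\,/\langle w\rangle .$$

*(b) $\langle w\rangle\ge(1+S/(x\bar v))^{-1}$, $x^+\le x+1$ and $\lambda^+\le\lambda+1$. Moreover*
$$\tfrac23v\le v^+\le\frac{xv+S}{x+1},\qquad \Delta B\le S,\qquad \Delta f\le S^2-\frac x{x+1}(v-S)^2 .$$

*(c) $v/v^+=1+\big(1-(x+1)q\big)/x$.*

*(d) $\lambda^+\ge\lambda+1-S/v^+$, $\ \bar v^+\le2v^++S$, and*
$$\lambda^+\ge\frac{\lambda(\lambda+1)}{\lambda+(x+1)q}\ge\lambda-(x+1)q .$$

*(e) $x^+\le4+\dfrac{x+1}{1+(x+1)G}$.*

*Proof of Lemma 5.* (a) The first claim is immediate if $u=0$ or $d=0$. Otherwise assume $d>0$ by symmetry. Let $h$ be the density of $Z-d$, which is even and decreasing on $[0,\infty)$. Viewing $w$ as a function of $Z$,
$$\langle wZ\rangle=\int_0^\infty z\,w(z)\,[h(z-d)-h(z+d)]\,dz\ge0,\tag{4}$$
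$$\langle w(Z-d)\rangle=\int_0^\infty z\,h(z)\,[w(d+z)-w(d-z)]\,dz<0 .$$
For the last claim, apply Cauchy–Schwarz to $\langle w(Z-d)\rangle=-\langle(1-w)(Z-d)\rangle$.

(b) Jensen's inequality gives the bound on $\langle w\rangle$ and gives $G\ge0$, hence $x^+\le x+1$. The bound on $\lambda^+$ follows from $W\ge0$. The bounds on $v^+$ follow from (1), $x\ge2$ and $\bar v\ge v$. They imply $B^+\le xv+S$ and
$$f^+\le\frac{(xv+S)^2}{x+1}=f+S^2-\frac x{x+1}(v-S)^2 .$$

(c) This is a rearrangement of (1).

(d) Since $w$ decreases in $Z^2$, we have $\langle Z^2\rangle_w\le S$. Hence $W\le S/v^+$, and (2) gives the first two claims. Since $wZ^2=x\bar v(1-w)$, we also have $W\le(x+1)q(\lambda+1)/\lambda$. Substituting this in (2) gives the third.

(e) Let $\tilde x=g^{-1}(g(x+1)+G)$. If $\tilde x>1$, then $1/(\tilde x-1)>g(\tilde x)>1/(x+1)+G$. The claim follows because $x_{\min}\le4$. ∎

Two consequences will be used throughout. By (a), $\mu^+$ is a convex combination of $\mu$ and $m$, so all means are bounded by a deterministic constant. By (b), the sums of $1/x$ and of $1/\ell$ over the updates of a pair diverge.

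**Lemma 6.** *Consider any sequence of updates along which $x,\lambda,x'\to\infty$, the numbers $d,u$ are bounded, and $v$ stays in a compact subset of $(0,\infty)$. Then*
$$\ell\,\Delta\mu=d+o(1),\qquad (x+1)\Delta v=d^2+u-v+o(1),$$
$$\Delta\lambda=1-\frac uv+o(1),\qquad \Delta x=1-\frac{u^2+2ud^2}{v^2}+o(1).$$
*The first three expansions also hold if $x'\to\infty$ is replaced by $u\to0$.*

*Proof of Lemma 6.* By passing to subsequences, assume that $d,u,v$ converge. Then $Z$ tends in law to $\mathcal N(d,u)$, and $Z^2$ is uniformly integrable because $x'\ge x_{\min}>2$. Since $x(1-w)=wZ^2/\bar v$, we obtain
$$\langle Z\rangle_w\to d,\qquad xq\to(d^2+u)/v,\qquad W\to u/v .$$
The first three expansions follow from (1), Lemma 5(c) and (2).

If $x'\to\infty$, each moment of $Z$ is eventually bounded. Put $\Lambda=-\log w$, so that $0\le\Lambda\le Z^2/(x\bar v)$. Taylor's formula gives $G=\frac12\operatorname{Var}\Lambda+O(x^{-3})$. The square of a $\mathcal N(d,u)$ variable has variance $2u^2+4ud^2$, so
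$$x^2G\to(u^2+2ud^2)/v^2 .$$
In particular $x^+/x\to1$ and the floor is inactive. The mean value theorem in (3) now gives $x+1-x^+=x^2G+o(1)$. ∎

**Lemma 7.** *Let $a_k\in[0,1]$, $\ y_{k+1}=(1-a_k)y_k+a_k(\xi_k+e_k)$ and $M_n=\sum_{k<n}a_k\xi_k$. Then*
$$|y_n|\le2\max_{k\le n}|M_k|+\max\{|y_0|,\ \max_{k<n}|e_k|\}.$$
*If $M_n$ converges and $\sum a_k=\infty$, then $\limsup|y_n|\le\limsup|e_n|$.*

*Proof of Lemma 7.* Unroll the recursion. The terms in $y_0$ and the $e_k$ form a convex combination. The coefficient of $a_k\xi_k$ is $\prod_{k<j<n}(1-a_j)$, which lies in $[0,1]$ and increases with $k$. Summation by parts gives the first claim. For the second, restart the argument at a late time and note that the weight of the starting value tends to $0$. ∎

### Proof of Theorem 1

Let $\mathcal E$ be the event that all means converge to $Q^*$. Call an update *narrow* if its next state is $s_2$, and *wide* if its next state is $s_1$. Constants may depend on $\gamma,\kappa,\epsilon$. Steps 1 and 2 describe what must happen on $\mathcal E$. Step 3 shows that this behaviour has probability zero.

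**Step 1: on $\mathcal E$, narrow targets have $u\to0$.** Only the continuing version needs an argument. Eventually *stay* is greedy at $s_2$. Its own updates then have $Z=d+\gamma\sqrt{\bar v}\,T_x$ with $d=-(1-\gamma)\mu\to0$. Therefore $(x+1)q=\chi(x,d/\sqrt{\bar v})$, where
$$\chi(x,e)=\Big\langle\frac{(x+1)(e+\gamma T_x)^2}{x+(e+\gamma T_x)^2}\Big\rangle .$$

The variable $T_x^2/(x+T_x^2)$ has the law $\mathrm{Beta}(\frac12,\frac x2)$, whose mean is $1/(x+1)$. Since $\gamma<1$, this gives $\chi(x,0)<1$. By uniform integrability, $\chi$ extends continuously to $x=\infty$, with value $e^2+\gamma^2$. Compactness gives $\delta>0$ such that $\chi(x,e)\le1-\delta$ for all $x\ge x_{\min}$ and $|e|\le\delta$.

If $|d|\le\delta\sqrt{\bar v}$, Lemma 5(c,d) gives $\lambda^+\ge\lambda$ and $\bar v^+\le\bar v/(1+\delta/x)$. Otherwise $v$ and $S$ are at most $Cd^2$, so $\bar v^+\le Cd^2$ by Lemma 5(b,d). Since $d\to0$ and $\sum1/x=\infty$, we conclude that $\bar v\to0$.

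**Step 2: the parameters at $s_1$ and $s_0$.** Fix one of these states. Suppose that on $\mathcal E$ its late updates satisfy
$$S\le C_0,\qquad \Pr\nolimits_Y[|Z|\ge c_0]\ge0.9\tag{5}$$
for some constants $c_0,C_0>0$. We claim that, almost surely on $\mathcal E$, $\lambda\to\infty$ and $v$ eventually lies in a deterministic interval $[v_-,v_+]\subset(0,\infty)$.

Fix $t,K>0$. At narrow updates, $|d|$ tends to $\kappa$ or to $\gamma/2$, according to the state. At those with $\bar v>t$, Step 1 and Lemma 5(a,b) give $\langle Z\rangle_w-d\to0$. Since $\Delta\mu\to0$, only finitely many narrow updates have both $\bar v>t$ and $\lambda\le K$. Each update is narrow with conditional probability at least $1/2$. The conditional Borel–Cantelli lemma therefore shows that
$$\text{only finitely many updates have }\bar v>t\text{ and }\lambda\le K.\tag{6}$$

Take $t=c_0^2/6$ and $K=1$. By (6), at late updates $v\le t/2$ implies $\bar v\le t$. In that case, (5) gives
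$$(x+1)q\ge0.9\,\frac{x+1}{1+x/6}\ge2,$$
so $v^+\ge v(1+1/x)$ by Lemma 5(c). Since $\sum1/x=\infty$ and always $v^+\ge2v/3$, eventually $v\ge t/3$. Lemma 5(b) gives $\limsup v\le C_0$. Applying (6) with $t/4$ and every integer $K$ gives $\lambda\to\infty$. This proves the claim.

At $s_1$, all updates are narrow, so (5) holds. Once $v\ge v_-$, both $w$ and $\log w$ are uniformly Lipschitz in $Z$, and $w(d)$ is bounded below. As $\operatorname{Var}Z\to0$, it follows that $G\to0$. For any fixed $K$, (3) then shows that eventually $x\le K$ implies $x^+\ge x+\frac12$, while $x>K$ implies $x^+>K$. Hence $x\to\infty$. Lemma 6 gives $(x+1)\Delta v=\kappa^2-v+o(1)$, so $v\to\kappa^2$.

Wide targets thus satisfy $m\to\gamma$, $u\to\gamma^2\kappa^2$ and $x'\to\infty$. Consequently (5), and with it the claim, also holds at $s_0$.

**Step 3: escape.** We now index time by the updates of $s_0$. Let $\mathcal R_\eta$ be the set of parameter configurations in which:

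- the pair at $s_0$ has $|\mu-\gamma/2|\le\eta$, $\lambda\ge1/\eta$ and $v\in[v_-,v_+]$;
- its narrow target has $|m|\le\eta$ and $\sqrt u\le\eta$;
- its wide target has $|m-\gamma|$, $|u-\gamma^2\kappa^2|$ and $1/x'$ all at most $\eta$.

Almost surely on $\mathcal E$, the run eventually remains in $\mathcal R_\eta$. It suffices to show that, for some $\eta>0$, the run almost surely leaves $\mathcal R_\eta$ after any given time.

The expectations below are conditional on the past. We claim that there are positive constants $c_1,c_2,C_1,f_0$ such that, for all small $\eta$, on $\mathcal R_\eta$,
$$\Delta f\le C_1,\qquad|\Delta\ell|\le C_1,\tag{7}$$
$$\mathbb E\,\Delta f\le-c_1+C_1\mathbf 1\{f\le f_0\},\tag{8}$$
$$\ell\,\mathbb E\,\Delta\mu\le C_1\eta-c_2\mathbf 1\{f\le f_0\}.\tag{9}$$

The bounds (7) follow from Lemma 5(b,d).

For (8), let $f\to\infty$ and $\eta\to0$, so that $x\to\infty$. Lemma 6 gives $\Delta f=2vS-v^2-(u^2+2ud^2)+o(1)$ for the wide target. Lemma 5(b) gives $\Delta f\le2vS-v^2+o(1)$ for the narrow target. Averaging the two,
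$$\mathbb E\,\Delta f\le I(s_0)-\big(v-\sigma^2(s_0)\big)^2+o(1).$$
Since $I(s_0)<0$, this and (7) give (8).

For (9), Lemma 5(a,b) shows that the narrow target has $\langle Z\rangle_w=-\gamma/2+O(\eta)$. The wide target has $\langle Z\rangle_w=\rho\gamma/2+O(\eta)$ with $\rho\le1$. When $f\le f_0$, its parameters $(x\bar v,d,u,1/x')$ lie in a compact set on which $\rho$ is continuous and strictly below $1$. Strictness holds at $x'=\infty$ too, by the proof of Lemma 5(a). This gives (9).

Put $y=f/\ell$, $\ y_0=c_1/(8C_1)$, $\ \zeta=c_2/C_1$ and
$$\Psi=\mu-\gamma/2+2\eta+\zeta y .$$
By (7), for small $\eta$ we have $\ell\,\Delta y\le\Delta f+2C_1(y+C_1\eta)$. The indicators in (8) and (9) cancel in the drift of $\Psi$. On $\mathcal R_\eta\cap\{y\le y_0\}$ we obtain, for small $\eta$,
$$\mathbb E\,\Delta\Psi\le-\frac{\zeta c_1}{2\ell}.\tag{10}$$

Start in $\mathcal R_\eta$ with $f\le f_0$, and stop when the run leaves $\mathcal R_\eta$ or $y$ exceeds $y_0$. Each step changes $\mu$ by at most $\eta$, so $\Psi\ge\zeta y\ge0$ up to and including the stopping time. That time is almost surely finite, by (10) and $\sum1/\ell=\infty$.

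Initially $\Psi\le(3+\zeta f_0)\eta$. The maximal inequality for nonnegative supermartingales therefore bounds the probability of stopping with $y>y_0$ by
$$\frac{(3+\zeta f_0)\eta}{\zeta y_0}\le\frac12$$
for small $\eta$. So the run leaves $\mathcal R_\eta$ with probability at least $1/2$.

By (8), from any point of $\mathcal R_\eta$ the run almost surely either leaves $\mathcal R_\eta$ or reaches $f\le f_0$. Repeating these trials, it leaves almost surely. Hence $\mathbb P[\mathcal E]=0$. ∎

The proof of Theorem 2 uses one more averaging lemma. Call a sequence *negligible* if its partial sums are $o(n)$. Bounded martingale differences are almost surely negligible.

**Lemma 8.** *Suppose that $\ell_k\ge1$, $\ \ell_{k+1}\le\ell_k+1$ and $\liminf\ell_k/k>0$. Let $a\in(0,1]$ and let $(e_k)$ be negligible. If*
$$y_{k+1}\le(1-a/\ell_k)y_k+e_k/\ell_k$$
*for all large $k$, then $\limsup y_k\le0$.*

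*Proof of Lemma 8.* Let $E_k=\sum_{j<k}e_j$ and $z_k=y_k-E_k/\ell_k$. Then $z_{k+1}\le(1-a/\ell_k)z_k+t_k$, where
$$t_k=\frac{|E_k|}{\ell_k^2}+|E_{k+1}|\,\Big|\frac1{\ell_k}-\frac1{\ell_{k+1}}\Big|=o(1/k)\,(1+|\Delta\ell_k|).$$
Since $|\Delta\ell_k|\le2-\Delta\ell_k$, the sum of $|\Delta\ell_k|$ over $n\le k<2n$ is $O(n)$. The sum of $t_k$ over this block is therefore $o(1)$. The product of the factors $1-a/\ell_k$ over the block is at most $e^{-a/3}$ for large $n$. Iterating over dyadic blocks gives $\max\{z_k,0\}\to0$. Finally, $y_k-z_k\to0$. ∎

### Proof of Theorem 2

Multiply all rewards by $p$ and rescale the priors accordingly. The goal becomes $\limsup|\mu|\le Cp^{13/6}$. Constants are now absolute, and $p$ is sufficiently small.

Index time by the updates of the risky action. Let $J_k=1$ if the $k$-th outcome is $s_1$ (a *wide* update), and $J_k=0$ otherwise (a *narrow* update). The outcomes are i.i.d. with $\mathbb EJ_k=p$. All estimates below hold almost surely for large $k$, and $e_k$ denotes a negligible sequence that may change between occurrences.

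**Step 1: estimates for one update.** The updates at $s_1$ are conjugate. Wide targets therefore have $m\to p$, $u\to1$ and $x'\to\infty$.

Narrow updates are conjugate updates with observation $\pm p$, and their step sizes have infinite sum. Lemma 5(a) then gives $\limsup|\mu|\le p$. Thus $|d|\le3p$, with $S\le9p^2$ for narrow targets and $S\le2$ for wide targets.

Put $\bar B=x\bar v$. We claim that wide targets satisfy
$$\langle w\rangle\ge c\min\{1,\sqrt{\bar B}\},\qquad G\ge\frac c{(1+\bar B)^2},\qquad G\ge cq^2,\qquad|\langle Z\rangle_w|\le Cp\min\{1,\sqrt{\bar B}\}.\tag{11}$$

The first bound holds because $w\ge\frac12$ when $|Z|\le\sqrt{\bar B}$.

For the second, write $G=\langle\varphi(\log(w/\langle w\rangle))\rangle$ with $\varphi(y)=e^y-1-y\ge0$. The events $|Z|\le\frac12$ and $|Z|\ge1$ each have probability at least $\frac14$. The values of $\log w$ on these events are separated by at least
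$$\log\frac{\bar B+1}{\bar B+1/4}\ge\frac3{4(1+\bar B)} .$$
Throughout one of the two events, $|\log(w/\langle w\rangle)|$ is at least half of this. That proves the second bound. The third follows because $q\le2/(2+\bar B)$ by Lemma 5(b).

For the fourth, take $d\ge0$ in (4). The density $h$ and its second derivative are bounded by an absolute constant. As $h$ is even, the bracket in (4) is at most $Czd$. Its integral over $[0,\infty)$ is at most $Cd$. Using $zw(z)\le\bar B/z$ and splitting the integral at $z=1$ gives $\langle wZ\rangle\le C\bar Bd$. For $\bar B\le1$, divide by $\langle w\rangle\ge c\sqrt{\bar B}$. For $\bar B>1$, use $\rho\le1$.

**Step 2: $B$ is usually small.** Define
$$\eta=p^{1/3},\quad N=\lceil1/\eta\rceil,\quad R_k=J_{k-1}+\dots+J_{k-N},\quad b=\min\{B,1\},\quad\Phi=B+f .$$
If $R_k=0$, then $x\ge1/\eta$ and $\lambda\ge1$, so $B\le\bar B\le2B$.

By Lemma 5(b), a narrow update has $\Delta\Phi\le Cp^2-\frac12\eta^2\mathbf 1\{v>\eta\}$, and a wide update has $\Delta\Phi\le6$. We claim that a wide update with $R_k=0$ and $v\le\eta$ has
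$$\Delta\Phi\le-b/2+C\eta .\tag{12}$$

If $B\le1$, then $G\ge c$, so $x^+\le C$ by Lemma 5(e). Also $v^+\le3/x\le3\eta$. Hence $\Phi^+\le C\eta$, and (12) follows.

If $B>1$, then $x\ge B/\eta$ and $xG\ge K/B$, where $K=c/\eta\ge8$. Lemma 5(b,e) gives
$$B^+\le(B+2)\Big(\frac{4\eta}B+\frac B{B+K}\Big)\le B-\frac12+12\eta .$$
Since $f^+=B^+v^+$ and $v^+\le v(B+2)/B$, the first of these inequalities also gives
$$f^+\le v\Big(36\eta+\frac{(B+2)^2}{B+K}\Big)\le f+36\eta^2 .$$
This proves (12).

Combining the cases,
$$\Delta\Phi_k\le(1-J_k)\Big(Cp^2-\frac{\eta^2}2\mathbf 1\{v_k>\eta\}\Big)+J_k\Big(-\frac{b_k}2+C\eta+7\cdot\mathbf 1\{v_k>\eta\}+7R_k\Big).$$
Both brackets are bounded and determined by the past. Replacing $J_k$ by $p$, and then $R_k$ by $Np\le2\eta^2$, changes the right side by a negligible sequence. As $7p\le(1-p)\eta^2/2$, we get
$$\Delta\Phi_k\le-pb_k/2+Cp\eta+e_k .\tag{13}$$

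If $\Phi_k\ge2$, then $b_k=1$ because $f\le B^2/2$. In that case (13) gives $\Delta\Phi_k\le e_k$. Summing from the last time at which $\Phi<2$, or from the time at which the estimates begin to hold, shows that $\Phi_n=o(n)$. So $\Delta\Phi_k$ is itself negligible, and (13) becomes
$$b_k\le C\eta+e_k .\tag{14}$$

**Step 3: $\lambda$ grows linearly.** A narrow update leaves $\lambda-x$ unchanged. For a wide update, put $a=x+1$. Lemma 5(d,e) gives
$$\Delta(\lambda-x)\ge a(1-q)-\frac a{1+aG}-5 .\tag{15}$$
The right side is always at least $-C$. Indeed, if $q\ge\frac12$, then $a/(1+aG)\le1/G\le C$. If $q<\frac12$, then
$$a-\frac a{1+aG}\ge\tfrac12\min\{a^2G,\,a\}\ge\tfrac12\min\{c(aq)^2,\,a\}\ge aq-C .$$

Call $k$ *good* if three conditions hold:

- the preceding $\lfloor1/p\rfloor$ updates were narrow;
- their rewards have empirical variance at least $p^2/2$;
- $B_k\le1$.

The first two conditions have joint probability tending to $1/e$ as $p\to0$. By the ergodic theorem, they hold with density at least $1/4$. By (14), the third fails with upper density at most $C\eta$. Good times therefore have lower density at least $1/8$.

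Conjugate updates add to $B$ at least the sum of squared deviations of their observations from the sample mean. At a good time we thus have $a\ge1/p$ and $p/4\le\bar B\le2$. By (11), the right side of (15) is then at least $cp^{-1/2}-C$. Goodness is determined before $J_k$ is drawn, so
$$\liminf\frac{\lambda_n}n\ge\liminf\frac{\lambda_n-x_n}n\ge p\Big(\frac c{8\sqrt p}-C\Big)>0 .$$

**Step 4: the mean.** We have
$$\ell_k\Delta\mu_k=(1-J_k)(r_k-\mu_k)+J_k\langle Z\rangle_w .$$
The first term equals $-(1-p)\mu_k+e_k$. By (11) and (14), the second satisfies
$$|J_k\langle Z\rangle_w|\le CpJ_k\big(R_k+\sqrt{b_k}\big)\le CpJ_k\Big(R_k+\sqrt\eta+\frac{b_k}{\sqrt\eta}\Big)\le Cp^2\sqrt\eta+e_k .$$
Step 3 allows us to apply Lemma 8 to $\pm\mu_k-Cp^2\sqrt\eta/(1-p)$. This gives $\limsup|\mu_k|\le Cp^{13/6}$, as required.

The posterior variance of $\theta$ is $vx/(\lambda(x-2))$. It tends to $0$ because $v$ is bounded, $x\ge x_{\min}$ and $\lambda\to\infty$. The safe action receives conjugate updates, so its mean converges to its true value and its posterior variance also vanishes.

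**Step 5: Q-value sampling.** We use the frozen-posterior argument for Thompson Sampling, as in Chaouki et al. (2024). Suppose that one action is played only finitely often. Its posterior is then eventually fixed and has full support. The sample of the other action falls below its mean with probability $1/2$, and that mean is bounded. So the abandoned action has a conditional probability of being selected that is bounded away from $0$. By the conditional Borel–Cantelli lemma, this event has probability zero.

Both actions are therefore played infinitely often, and so is the action at $s_1$. Steps 1 to 4 apply. In the original units, the risky mean has limit superior at most $p/4$, the safe mean tends to $p/2$, and both variances vanish. Chebyshev's inequality completes the proof. ∎

### Proof of Theorem 3

The variables $(D,U)$ at successive updates of a fixed pair are i.i.d. and bounded.

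(a) On a consistent run, greedy actions are eventually optimal. Hence $d=D+o(1)$, $u=U+o(1)$ and $v\to\sigma^2$. Lemma 6 gives
$$\Delta x=1-\frac{U^2+2UD^2}{\sigma^4}+o(1),\qquad\Delta\lambda=1-\frac U{\sigma^2}+o(1).\tag{16}$$
The Strong Law of Large Numbers gives both limits. Since $x_n>0$, the first limit cannot be negative.

(b) A positive index implies $\mathbb ED^2>0$. Let $3c_0$ be the smallest of the numbers $I/\sigma^4$ and $\mathbb ED^2/\sigma^2$ over all pairs. Let $\|\cdot\|$ be the maximum norm over pairs, and let $n$ count the updates of the pair concerned. Consider the region
$$\|\mu-Q^*\|\le\eta_1,\qquad\|v-\sigma^2\|\le\eta_2,\qquad x,\lambda\ge L/2+c_0n\ \text{ for every pair}.$$
For small $\eta_1,\eta_2$ and large $L$, greedy actions in this region are optimal. By Lemma 6, the errors in (16) are at most $c_0$ in absolute value there. The same lemma gives
$$\mu^+-Q^*=\Big(1-\frac1\ell\Big)(\mu-Q^*)+\frac{D+e}\ell,\tag{17}$$
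$$v^+-\sigma^2=\Big(1-\frac1{x+1}\Big)(v-\sigma^2)+\frac{D^2+U-\sigma^2+e'}{x+1},\tag{18}$$
with
$$|e|\le\gamma\|\mu-Q^*\|+\omega,\qquad|e'|\le\gamma^2\|v-\sigma^2\|+C_0\|\mu-Q^*\|+\omega .$$
Here $C_0$ depends only on the MDP, and $\omega\to0$ uniformly as the smallest of all the parameters $x,\lambda$ tends to infinity. Choose $\eta_1\le\eta_2$ so small that $\gamma^2\eta_2+C_0\eta_1<\eta_2$, and take $\eta=\eta_1/2$.

Stop the run at its first exit from the region. For each pair, the stopped martingales
$$\sum\frac D\ell\qquad\text{and}\qquad\sum\frac{D^2+U-\sigma^2}{x+1}$$
have total variance at most $C\sum_n(L/2+c_0n)^{-2}=O(1/L)$. They converge almost surely. For large $L$, Doob's inequality and the Strong Law show that the following hold for all pairs with probability at least $1-\delta$:

- both martingales stay within $L^{-1/4}$ of zero;
- for every $n$, the first $n$ leading terms in each equation of (16) sum to at least $2c_0n-L/2$.

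On this event, the second property gives $x,\lambda\ge L/2+c_0n$ up to and including the exit time. Lemma 7 gives, over the same period,
$$\|\mu-Q^*\|\le2L^{-1/4}+\max\{\eta,\ \gamma\eta_1+\omega\}<\eta_1,$$
$$\|v-\sigma^2\|\le2L^{-1/4}+\max\{\eta,\ \gamma^2\eta_2+C_0\eta_1+\omega\}<\eta_2,$$
provided $L$ is large. So the run never exits.

It follows that all $x$ and $\lambda$ tend to infinity, and $\omega\to0$. The second part of Lemma 7, applied to (17), gives
$$\limsup\|\mu-Q^*\|\le\gamma\limsup\|\mu-Q^*\|,$$
so $\mu\to Q^*$. The same argument applied to (18) then gives $v\to\sigma^2$. ∎

### Proof of Theorem 4

The safeguards do not affect Lemma 5(a) or the bounds on $\langle w\rangle$ and $v^+$ in Lemma 5(b). In particular, the means are bounded.

All $x$ and $\lambda$ tend to infinity. Hence eventually
$$\operatorname{Var}Z\le\gamma^2(1+o(1))\|v\|\le\gamma\|v\|,\qquad v^+\le\max\{v,\ C+\gamma\|v\|\}.$$
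So $v$, $S$ and $\operatorname{Var}Z$ are bounded along each run.

Since $x^+=x+1$, equation (1) gives $B^+=B/\langle w\rangle\ge B$. If $B$ tends to infinity, then $\langle w\rangle\ge(1+S/B)^{-1}\to1$. If $B$ has a finite limit, then $\langle w\rangle=B/B^+\to1$. In both cases, Lemma 5(a) gives $\langle Z\rangle_w=d+o(1)$.

Thus (17) holds with $|e|\le\gamma\|\mu-Q^*\|+o(1)$. Uniqueness of optimal actions is not needed here, because taking a maximum is nonexpansive.

After $n$ updates of a pair, $n^{2/3}\le\lambda\le\lambda_0+n$. Therefore $\sum1/\ell$ diverges, and the martingale $\sum D/\ell$ converges almost surely. Lemma 7 gives $\limsup\|\mu-Q^*\|\le\gamma\limsup\|\mu-Q^*\|$, so $\mu\to Q^*$. Finally, the posterior variance $vx/(\lambda(x-2))$ tends to $0$. ∎
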